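# A simpler convergence proof for vanilla policy gradient under the ABC assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main convergence theorem of Yuan, Gower and Lazaric for vanilla policy gradient (PG), under the same smoothness, truncation and ABC assumptions and for the same step sizes. The existing proof solves an expanding recursion with geometric weights, and then passes from the truncated gradient to the exact one. We use a single step of the algorithm instead: the first one whose expected gain is at most a fraction $1/T$ of the initial suboptimality gap. All earlier steps have reduced the gap, so there is no growth to control. The resulting bound is also stronger, with $1+L\eta^2AT$ in place of $(1+L\eta^2A)^T$ and a smaller truncation term.

## 1 Introduction

Yuan, Gower and Lazaric (2022) unified many sample complexity results for vanilla PG through one convergence theorem, their Thm. 3.4. It shows that PG reaches an $\epsilon$-approximate first-order stationary point with $\widetilde{\mathcal O}(\epsilon^{-4})$ samples. Its central hypothesis, the ABC assumption, lets the second moment of the gradient estimator grow with the suboptimality gap.

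This growth is the difficulty in the proof. A larger gap permits more noise, which in turn can enlarge the gap, so the expected gap $\delta_t$ may increase exponentially. The standard treatment, due to Khaled and Richtárik (2020), cancels the increase with geometric weights. Its simplest form known to us is Lemma 6 of Mishchenko et al. (2020) (see App. A for a review).

Our main contribution is a proof in which this growth never arises. The expected gains $\delta_t-\delta_{t+1}$ of $T$ steps add up to at most $\delta_0$, so some step gains at most $\delta_0/T$. *Take the first such step.* Its predecessors all had positive gain, so it starts from a gap of at most $\delta_0$. This step has both small gain and controlled noise, and smoothness then forces its gradient to be small. The complete proof is in App. B.1. Table 1 compares it with the existing one.

**Table 1:** Ingredients of the two proofs. Both begin with the usual smoothness inequality for one step.

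| | Yuan et al. (2022), after Khaled and Richtárik (2020) | **Thm. 3.4 below** |
|---|---|---|
| Gap-dependent noise | Build geometric weights, telescope the weighted recursion, normalize, bound the total weight | Take the first step with small gain |
| Truncation bias | Bound $\nabla J_H$, then transfer the bound to $\nabla J$ | One identity |
| Factor multiplying $\delta_0$ | $(1+L\eta^2A)^T$ | $1+L\eta^2AT$ |

As a complement, Sec. 3.2 derives the two global optimum theorems of Yuan et al. from the same one-step inequality. That part uses a standard induction, and we claim no new technique for it.

## 2 Preliminaries

**Markov decision process (MDP).** Fix an MDP with bounded reward $\mathcal R$, discount factor $\gamma\in[0,1)$ and a given initial state distribution. A policy $\pi_\theta$, with $\theta\in\mathbb R^d$, generates a random trajectory $(s_t,a_t)_{t\ge0}$. Its expected return and the truncation at horizon $H$ are

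$$
J(\theta)=\mathbb E\Big[\sum_{t=0}^{\infty}\gamma^t\mathcal R(s_t,a_t)\Big],\qquad
J_H(\theta)=\mathbb E\Big[\sum_{t=0}^{H-1}\gamma^t\mathcal R(s_t,a_t)\Big].
$$

Both are assumed differentiable, and $J^*=\sup_\theta J(\theta)$.

**Policy gradient.** Starting from a fixed $\theta_0$, vanilla PG iterates

$$
\theta_{t+1}=\theta_t+\eta_t\widehat\nabla_mJ(\theta_t). \tag{1}
$$

The estimator $\widehat\nabla_mJ(\theta_t)$ uses $m$ fresh trajectories and satisfies $\mathbb E_t[\widehat\nabla_mJ(\theta_t)]=\nabla J_H(\theta_t)$, where $\mathbb E_t$ is the expectation given $\theta_t$. Examples are REINFORCE (Williams, 1992), GPOMDP (Baxter and Bartlett, 2001) and, for $H=m=\infty$, the exact gradient. We write

$$
\delta_t=J^*-\mathbb E[J(\theta_t)]\ge0
$$

for the expected gap, and call $\delta_t-\delta_{t+1}$ the *gain* of step $t$. Gains may be negative.

## 3 Non-convex optimization under the ABC assumption

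### 3.1 First-order stationary point convergence

The three hypotheses are those of Yuan et al. (2022). Each inequality is required at all points of $\mathbb R^d$.

**Assumption 3.1** (Smoothness). For some $L>0$,

$$
|J(\theta')-J(\theta)-\langle\nabla J(\theta),\theta'-\theta\rangle|\le\tfrac L2\|\theta'-\theta\|^2 .
$$

**Assumption 3.2** (Truncation). For some $D,D'\ge0$,

$$
|\langle\nabla J_H(\theta),\nabla J_H(\theta)-\nabla J(\theta)\rangle|\le D\gamma^H,\qquad
\|\nabla J_H(\theta)-\nabla J(\theta)\|\le D'\gamma^H .
$$

**Assumption 3.3** (ABC). For some $A,B,C\ge0$,

$$
\mathbb E\|\widehat\nabla_mJ(\theta)\|^2\le2A(J^*-J(\theta))+B\|\nabla J_H(\theta)\|^2+C .
$$

**Theorem 3.4.** *Under Asm. 3.1–3.3, run (1) for $T\ge1$ steps with a constant step size $\eta>0$ such that $\beta=LB\eta<2$. Put*

$$
\mathcal E_H=\frac{2|1-\beta|}{2-\beta}\,D\gamma^H+D'^2\gamma^{2H}.
$$

*Then*

$$
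\min_{0\le t\le T-1}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{2\delta_0(1+L\eta^2AT)}{\eta T(2-\beta)}+\frac{LC\eta}{2-\beta}+\mathcal E_H. \tag{2}
$$

*When $A=0$, the right side also bounds $\mathbb E\|\nabla J(\theta_U)\|^2$, where $U$ is uniform on $\{0,\dots,T-1\}$ and independent of the iterates.*

Thm. 3.4 of Yuan et al. makes the same two assertions with the right side

$$
\frac{2\delta_0(1+L\eta^2A)^T}{\eta T(2-\beta)}+\frac{LC\eta}{2-\beta}+\frac{2(3-\beta)}{2-\beta}\,D\gamma^H+D'^2\gamma^{2H}. \tag{3}
$$

Since $1+L\eta^2AT\le(1+L\eta^2A)^T$ and $|1-\beta|\le1<3-\beta$, the bound (2) is at most (3), term by term. Their theorem therefore follows in full, including the case $B=0$ with arbitrary $\eta>0$.

In (2), the constant $A$ acts only by replacing $C$ with $2A\delta_0+C$. The step size can thus be tuned exactly as for bounded variance.

**Corollary 3.5.** *Under Asm. 3.1–3.3, put $\sigma^2=2A\delta_0+C$ and suppose that $B$ and $\sigma$ are not both zero. For $\epsilon>0$, and with $1/0=\infty$, choose*

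$$
\eta=\min\Big\{\frac1{LB},\frac{\epsilon^2}{2L\sigma^2}\Big\},\qquad
T\ge\frac{4\delta_0L}{\epsilon^2}\max\Big\{B,\frac{2\sigma^2}{\epsilon^2}\Big\}.
$$

*Then $\min_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le\epsilon^2+D\gamma^H+D'^2\gamma^{2H}$.*

If the constants grow at most polynomially in $H$, a horizon $H=\mathcal O(\log\epsilon^{-1})$ makes this bound $\mathcal O(\epsilon^2)$. With $m=\mathcal O(1)$, the number of samples is $TmH=\widetilde{\mathcal O}(\epsilon^{-4})$. For the exact gradient we have $A=C=D=D'=0$ and $B=1$, and $\mathcal O(\epsilon^{-2})$ iterations suffice.

### 3.2 Global optimum convergence under gradient domination

**Assumption 3.6** (Gradient domination). For some $\mu>0$ and $\epsilon'\ge0$, one of the following holds on all of $\mathbb R^d$:

$$
\epsilon'+\|\nabla J_H(\theta)\|\ge2\sqrt\mu\,(J^*-J(\theta)), \tag{weak}
$$

$$
\|\nabla J_H(\theta)\|^2\ge2\mu\,(J^*-J(\theta)). \tag{PL}
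$$

**Theorem 3.7.** *Let Asm. 3.1–3.3 and 3.6 hold. Under (weak), fix $\delta>0$ and put $\kappa=\mu\delta$. Under (PL), put $\kappa=\mu$ and $\epsilon'=0$. For $T\ge1$, let $t_0=\lfloor T/2\rfloor$ and $b=\max\{2AL/\kappa,\,2BL,\,\kappa\}$, and run (1) with*

$$
\eta_t=\begin{cases}1/b&\text{if }T\le b/\kappa\text{ or }t\le t_0,\\ 2/(2b+\kappa(t-t_0))&\text{otherwise.}\end{cases}
$$

*Under (weak), suppose also that $\delta_t\ge\delta$ for all $t<T$, that is, accuracy $\delta$ has not already been passed. Then*

$$
\delta_T\le\exp\Big(-\frac{\kappa T}{2b}\Big)\delta_0+\frac{4LC}{\kappa^2T}+\frac{D\gamma^H+\epsilon'^2}{\kappa}. \tag{4}
$$

Under (weak), Yuan et al. take $\delta=\epsilon$ if $\epsilon'=0$ and $\delta=\epsilon'$ otherwise, so that $\epsilon'^2/\kappa=\epsilon'/\mu$. Each term of (4) is then at most its counterpart in their Thm. C.2. Under (PL), the same is true for their Thm. H.2. For $\epsilon'=0$, this recovers their sample complexities $\widetilde{\mathcal O}(\epsilon^{-3})$ and $\widetilde{\mathcal O}(\epsilon^{-1})$, respectively.

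## 4 Applications

Thm. 3.4 has the original hypotheses, so it can be substituted wherever Yuan et al. use their theorem, in particular for expected Lipschitz and smooth policies and for softmax policies. Taking $J=J_H=-f$ and $\beta\le1$ also gives Thm. 2 of Khaled and Richtárik (2020) for stochastic gradient descent (SGD) on a function $f$ that is bounded below.

The choice of step applies equally to the abstract recursion that Mishchenko et al. (2020, Lemma 6) use for random reshuffling. Their bound has $(1+a)^T$ where the following one has $1+aT$.

**Lemma 4.1.** *Let $a\ge0$, $b>0$ and $s_0,\dots,s_T\ge0$. If $s_{t+1}\le(1+a)s_t-bq_t+c$ for all $t<T$, then*

$$
\min_{t<T}q_t\le\frac{(1+aT)s_0}{bT}+\frac cb .
$$

## 5 Discussion

A guarantee for the best iterate needs no information about the run after progress first slows down. The weighted argument accounts for the whole run, including a later phase in which the gap can really grow exponentially. The example in App. B.1 shows such growth. It also shows that Asm. 3.1–3.3 alone allow neither a smaller coefficient of $A$ in (2) nor an average in place of the minimum when $A>0$.

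The selected index depends on expected returns. Like the minimizing index in the original theorem, it belongs to the analysis and is not a stopping rule for the algorithm.

# Appendix

## A Related work

### A.1 Technical contribution compared to the weighted proof

The ABC assumption goes back to Polyak and Tsypkin (1973). Khaled and Richtárik (2020) analyzed non-convex SGD under it, adapting a weighting technique of Stich (2019). With $a=L\eta^2A$, they multiply the inequality for step $t$ by $w_t=(1+a)^{-t-1}$, telescope, compare the minimum with the weighted mean, and bound $\sum_tw_t$ from below. Mishchenko et al. (2020) isolate this argument as a lemma, and Yuan et al. (2022) extend it to truncated gradients. The same exponential factor appears in the bound of Demidovich et al. (2023, Thm. 3) for biased SGD.

Two obvious ways to avoid the weights fall short of (3). Bounding every $\delta_t$ by unrolling the recursion puts a growth factor on the $C$ and $D$ terms as well. Absorbing $A$ into $C$ through the bound on the rewards replaces $\delta_0$ by the whole range of $J$.

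*Our contribution.* Choosing the first step with small gain replaces the entire weighted argument and loses nothing. To our knowledge, this choice has not been used to prove the ABC bound. The improved factor is a by-product: the weighted proof also yields it after a further computation, since $1/\sum_{t<T}w_t=a+a/((1+a)^T-1)\le a+1/T$ for $a>0$.

### A.2 Earlier ideas that we use

**Counting progress.** Bounding the number of steps that each make a fixed amount of progress is classical in deterministic optimization (see Cartis et al., 2022). Induction and stopping times are used to keep iterates in a level set, for example by Li et al. (2023). Our selection is a relative of these arguments. It is applied to the deterministic sequence $\delta_t$, so it needs no stopping-time theory. The averaging for $A=0$ is that of Ghadimi and Lan (2013).

**Biased gradients.** Identity (6) below is a variant of the polarization identity, which is its case $\beta=1$. Polarization is a standard tool for biased gradients (see Ajalloeian and Stich, 2020).

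**Decreasing step sizes.** The schedule in Thm. 3.7 is that of Yuan et al., after Stich (2019). We derive the recursion (8) as they do, and solve it by the comparison argument behind the lemma of Chung (1954), as in Jiang et al. (2024).

## B Proofs for Section 3

### B.1 Proof of Theorem 3.4

*Proof.* Fix $t$ and write $g=\nabla J(\theta_t)$ and $h=\nabla J_H(\theta_t)$. The estimator has conditional mean $h$, so Asm. 3.1 and then Asm. 3.3 give

$$
\begin{aligned}
\frac2\eta\big(\mathbb E_t[J(\theta_{t+1})]-J(\theta_t)\big)
&\ge2\langle g,h\rangle-L\eta\,\mathbb E_t\|\widehat\nabla_mJ(\theta_t)\|^2\\
&\ge2\langle g,h\rangle-\beta\|h\|^2-L\eta\big(2A(J^*-J(\theta_t))+C\big).
\end{aligned} \tag{5}
$$

By expanding $\|h-g\|^2$, and then by Asm. 3.2,

$$
\begin{aligned}
2\langle g,h\rangle-\beta\|h\|^2
&=(2-\beta)\big(\|g\|^2-\|h-g\|^2\big)+2(1-\beta)\langle h,h-g\rangle\\
&\ge(2-\beta)\big(\|g\|^2-\mathcal E_H\big).
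\end{aligned} \tag{6}
$$

Insert (6) into (5) and take expectations:

$$
\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{2(\delta_t-\delta_{t+1})}{\eta(2-\beta)}+\frac{L\eta(2A\delta_t+C)}{2-\beta}+\mathcal E_H. \tag{7}
$$

The $T$ gains $\delta_t-\delta_{t+1}$ have mean $(\delta_0-\delta_T)/T\le\delta_0/T$. When $A=0$, averaging (7) over $t<T$ therefore proves the assertion about $\theta_U$.

For any $A\ge0$, let $t<T$ be the first index with $\delta_t-\delta_{t+1}\le\delta_0/T$. All earlier gains are positive, so $\delta_t\le\delta_0$. Substituting these two inequalities into (7) gives (2). ∎

**Remark (unbounded objectives).** Bounded rewards make all the expectations above finite, but $J^*<\infty$ is enough. Indeed, (5) and (6) bound both $\mathbb E_t[J^*-J(\theta_{t+1})]$ and $\|g\|^2$ by affine functions of $J^*-J(\theta_t)$, and finiteness follows by induction. The theorem thus holds for any objective that is bounded above and satisfies Asm. 3.1–3.3, including regularized returns.

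**Remark (sharpness).** Within that class, take $J(\theta)=J_H(\theta)=-L\theta^2/2$ on $\mathbb R$ and $\theta_0\ne0$. Let $\eta\le2/L$, $\beta<2$ and $A\ge(2-\beta)/\eta$, and put

$$
\lambda=1+L\eta^2A-L\eta(2-\beta)\ge1 .
$$

Since $(1-L\eta)^2\le\lambda$, there is a random variable $\xi$ with mean $1-L\eta$ and second moment $\lambda$. The estimator $(\xi-1)\theta/\eta$ has mean $-L\theta$ and second moment $(LA+L^2B)\theta^2$, so the assumptions hold with $C=D=D'=0$. With independent copies $\xi_t$, the iteration is $\theta_{t+1}=\xi_t\theta_t$, and

$$
\mathbb E|\nabla J(\theta_t)|^2=2L\delta_0\lambda^t .
$$

For $A=(2-\beta)/\eta$, this equals $2LA\eta\delta_0/(2-\beta)$ at every $t$, which is the limit of the right side of (2) as $T\to\infty$. For larger $A$, its average over $t<T$ grows exponentially in $T$.

### B.2 Proof of Corollary 3.5

*Proof.* Here $\beta\le1$, so $2-\beta\ge1$ and $2|1-\beta|\le2-\beta$. The right side of (2) is therefore at most

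$$
\frac{2\delta_0}{\eta T}+L\eta\sigma^2+D\gamma^H+D'^2\gamma^{2H}.
$$

The choices of $\eta$ and $T$ give $L\eta\sigma^2\le\epsilon^2/2$ and $\eta T\ge4\delta_0/\epsilon^2$. ∎

### B.3 Proof of Theorem 3.7

*Proof.* For $t<T$ we have

$$
\mathbb E\|\nabla J_H(\theta_t)\|^2\ge2\kappa\delta_t-\epsilon'^2 .
$$

This is immediate under (PL). Under (weak), squaring gives $\epsilon'^2+\|\nabla J_H\|^2\ge2\mu(J^*-J)^2$, and Jensen's inequality gives $\mathbb E[(J^*-J(\theta_t))^2]\ge\delta_t^2\ge\delta\,\delta_t$.

Apply (5) with $\eta=\eta_t\le1/b$, so that $\beta\le1/2$ and $2LA\eta_t\le\kappa$. By Asm. 3.2, $2\langle g,h\rangle-\beta\|h\|^2\ge\frac32\|h\|^2-2D\gamma^H$. Taking expectations and writing $r=D\gamma^H+\epsilon'^2$, we get

$$
\delta_{t+1}\le(1-\kappa\eta_t)\delta_t+r\eta_t+\tfrac12LC\eta_t^2. \tag{8}
$$

The schedule satisfies $1/\eta_{t+1}\le1/\eta_t+\kappa/2$, and hence $\eta_{t+1}\ge\eta_t-\kappa\eta_t^2/2$. For $u_t=\delta_t-(r+LC\eta_t)/\kappa$, inequality (8) then yields

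$$
u_{t+1}\le(1-\kappa\eta_t)u_t .
$$

The factors $1-\kappa\eta_t$ lie in $[0,1]$, and the first $t_0+1\ge T/2$ of them equal $1-\kappa/b$. As $u_0\le\delta_0$, it follows that $u_T\le\exp(-\kappa T/(2b))\,\delta_0$. Finally, $\eta_T\le4/(\kappa T)$ in both cases of the schedule, which gives (4). ∎

## C Proof for Section 4

*Proof of Lemma 4.1.* The differences $s_t-s_{t+1}$ for $t<T$ sum to at most $s_0$, so there is a first $t<T$ with $s_t-s_{t+1}\le s_0/T$. The earlier differences are positive, so $s_t\le s_0$. Hence

$$
bq_t\le(s_t-s_{t+1})+as_t+c\le s_0/T+as_0+c. \qquad ∎
$$
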